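# The Price of Predictability: Tight Rates for Deterministic Convex Federated Learning with Slowly Changing Global Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Communication-Mitigated Federated Learning (CMFL) filters client updates by comparing them with the previous global update. Its analysis assumes that the loss is convex and that each global update predicts the next. We determine the best convergence rate compatible with these two assumptions. Consider a $G$-Lipschitz convex loss in high dimension, with a minimizer within distance $R$ of the initial model. Consider deterministic algorithms that obtain subgradients at the broadcast models and whose consecutive global updates differ by a relative amount of at most $\delta\in(0,1]$. We prove that the optimal worst-case error after $T$ iterations is $\Theta\big(GR\,(T^{-1/2}+(1+\delta T)^{-3/2})\big)$. The usual $T^{-1/2}$ rate therefore survives exactly when $\delta=\Omega(T^{-2/3})$. The lower bound follows from a geometric fact: in this setting, the path of any deterministic first-order method must, in the worst case, turn through a total angle of $\Omega(\varepsilon^{-2/3})$ to reach error $\varepsilon GR$. We construct a method that attains this turning bound and the optimal $O(\varepsilon^{-2})$ iteration count simultaneously.**

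## I. Introduction

In Federated Learning (FL), a server trains a shared model by repeatedly broadcasting it and collecting updates from clients [2]. Uploads are expensive, so one would like clients to withhold updates that will not help. Wang, Wang and Li proposed CMFL [1] for this purpose. A CMFL client uploads only if its update agrees well enough with the global update.

The current global update is unknown when the client decides, so CMFL substitutes the previous one. To support this step, its authors measure the relative difference between consecutive global updates. It is below $0.05$ in more than 99% of the iterations for one model and more than 93% for another. They then adopt this predictability as an assumption, alongside convexity, and state an $O(T^{-1/2})$ convergence guarantee.

However, predictability restricts the algorithm, because a model whose updates change slowly cannot turn quickly. This raises a question: how fast can *any* algorithm learn while keeping its global updates predictable?

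We answer this question up to constant factors for deterministic first-order algorithms and Lipschitz convex losses in high dimension. If the relative difference is at most $\delta$, then reaching normalized error $\varepsilon$ takes

$$\Theta\big(\varepsilon^{-2}+\delta^{-1}\varepsilon^{-2/3}\big)$$

iterations for small $\varepsilon$. The first term is the classical complexity of Nemirovski and Yudin [3]. The second is the price of predictability. To our knowledge, neither its necessity nor its sufficiency was known.

The lower bound (Theorem 1) covers every deterministic filtering and aggregation rule, and holds even when all clients have the same loss. It also tolerates occasional unpredictable iterations and local training close to the broadcast model. The matching algorithm (Theorem 2) uses all clients and a new server-side rule. It establishes what is possible in principle, and its constants are large.

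## II. Model and Background

In this section, we specify the training process and our objectives, and then review earlier work.

### A. Federated Learning

**Losses.** There are $D$ clients with convex losses $f_k$ on $\mathbb R^N$, where $N\ge2$. Their average $f$ is $G$-Lipschitz in the Euclidean norm. It has a minimizer $x^*$ with $\|x^*-x_0\|\le R$. We call such an $f$ *admissible* and write $f^*=f(x^*)$.

**Algorithms.** In iteration $t$, the server broadcasts $x_t$, receives information, and chooses $x_{t+1}$. All algorithms are deterministic, and server computation is free.

A *first-order* algorithm receives one subgradient of $f$ at $x_t$, obtained by averaging the clients' subgradients. For the lower bound, we give every client the same loss and allow more. An *$r$-local* algorithm learns all of $f$ on the ball of radius $r$ around $x_t$. This covers any deterministic local training within that ball, followed by any deterministic filter. A first-order algorithm supplied with least-norm subgradients is $r$-local for every $r>0$.

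### B. Objectives

**Keeping updates predictable.** The global update is $u_t=x_t-x_{t-1}$. Following Eq. (8) of [1], let

$$\Delta\mathrm{Update}_t=\frac{\|u_{t+1}-u_t\|}{\|u_t\|}.$$

We take updates to be nonzero, so that this ratio is defined. An algorithm is *$\delta$-predictable*, for $\delta\in(0,1]$, if $\Delta\mathrm{Update}_t\le\delta$ for all $t\ge1$.

With $e_t=u_t/\|u_t\|$, define the *accumulated turning* $V_T$. By the triangle inequality,

$$V_T:=\sum_{t=1}^{T-1}\|e_{t+1}-e_t\|\le2\sum_{t=1}^{T-1}\min\{\Delta\mathrm{Update}_t,1\}.\tag{1}$$

The total angle through which the path turns lies between $V_T$ and $\pi V_T/2$.

**Reaching a target accuracy.** We want $f(x_T)-f^*\le\varepsilon GR$ with $T$ as small as possible. Our lower bound holds for every iterate, so it also applies to the time-averaged error used in [1]. Our upper bound concerns the model $x_T$.

### C. Related Work

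**Skipping uploads.** Lazy aggregation [4], [5] reuses a client's old gradient when it has changed little. Oracle lower bounds for sums of losses [6] count accesses to individual clients. Neither line of work constrains the relative change of the global update.

**Oracle complexity and geometry.** Resisting oracles that introduce orthogonal directions at decreasing levels go back to [3], [7]. They also underlie lower bounds for smooth losses [8] and ball oracles [9]. We use this framework, adding a tilt that makes each new direction cost turning. Path *length* has been studied for gradient descent [10]. Paths of bounded curvature between known endpoints are classical [11], [12], and Lemma 1 is an elementary statement of that kind.

**Stable iterates.** Double averaging [13] and anytime online-to-batch conversion [14] query gradients at a running average of an online learner's outputs. The resulting slow movement has been used in FL [15]. Small updates, however, need not have small *relative* differences. We extend the convexity argument of [14] from a single average to a curve of averages. We also borrow the negative descent term of linear coupling [16] and the inexact proximal certificates of [17].

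## III. Intuition and Challenges

This section explains the exponent informally. The proofs do not depend on it.

### A. Intuition

Suppose we know a unit segment on which the loss is low. The model can sweep along it, make a U-turn, and sweep again. Each sweep costs constant turning, or about $1/\delta$ iterations.

Divide a sweep into $n$ pieces. A piece of length $1/n$ can bend by angle $1/n$, which displaces it by $1/n^2$. It can therefore mix in a $1/n^2$ fraction of any point proposed by an online learner. After $n^2$ sweeps, these proposals have largely replaced the original segment.

The learner can move a constant distance in each of the $n^3$ pieces. Online gradient descent needs total movement $1/\varepsilon$ to reach accuracy $\varepsilon$. This suggests $n^3=1/\varepsilon$, and hence $\varepsilon^{-2/3}$ sweeps.

### B. Challenges

**Why can no method turn less?** A nearly straight path may contain arbitrarily many queries. An adversary must answer them while revealing few new directions.

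**How can the sweeps stay smooth?** Each sweep inherits the irregularities of earlier ones. We control them with a damping term whose total energy is bounded.

**Where does the segment come from?** Initially we know only one point. We show how to double the length of a low-loss segment or else halve the error.

## IV. How Much Training Must Turn

### A. Key Insight

The adversary builds the loss from affine functions, which we call *cuts*. Each cut combines a fresh direction with a tangent of a shallow paraboloid, taken slightly *ahead* of the moving model. Continuing straight keeps that cut useful for some distance. To obtain another cut sooner, the algorithm must turn toward the fresh direction.

### B. Lower Bound

**Theorem 1 (Necessary Turning).** *Let $n,T\ge1$ be integers, $N\ge2T+1$, and $r=2^{-21}n^{-9}R$. For every deterministic $r$-local algorithm, there is an admissible $f$ such that*

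$$f(x_t)-f^*\ge2^{-10}GR\,n^{-3}\qquad\text{for every }t\le T\text{ with }V_t\le n^2.$$

Two consequences are worth noting.

1) *Occasional exceptions do not remove the bound.* Suppose $\Delta\mathrm{Update}_t\le\delta$ in all but a fraction $p$ of the iterations. By (1), we may take $n=\lceil\sqrt{2(\delta+p)T}\rceil$. Every iterate then has error $\Omega\big(GR(1+(\delta+p)T)^{-3/2}\big)$.

2) *The bound also limits communication.* If every iteration involves an upload, as CMFL's averaging step requires, the iteration bound also bounds the accumulated communication rounds of [1] from below.

*Proof.* Rescale so that $x_0=0$, $G=4$ and $R=2$. Set

$$\sigma=\frac1n,\quad\mu=\frac1{128n^3},\quad d=\frac{\mu\sigma^2}2,\quad K=1024n^6,\quad\gamma=\frac\mu K,\quad Q(x)=\frac\mu2\|x\|^2.$$

**The adversary.** Divide the times $t\ge1$ into *phases*. A phase starting at time $s$ has direction $e=e_s$. The next phase starts at the first later $t$ with $\langle e_t,e\rangle<1/2$.

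Maintain a level $\ell$, initially zero. At time $0$, issue the cut $-\langle v,x\rangle$ for a unit vector $v$. At each time $1\le t\le T$ with $V_t\le n^2$, do the following.

1) If a phase starts, increase $\ell$ by $d$.

2) Suppose $\|x_t\|\le2$, and either the phase has no cut yet or its latest cut $a$ satisfies $a(x_t)<Q(x_t)-d-\ell$. Then increase $\ell$ by $\gamma$ and issue the cut
$$a(x)=Q(x)-Q(x-x_t-\sigma e)-\langle v,x\rangle-\ell.\tag{2}$$
Here $v$ is a unit vector orthogonal to $x_1,\dots,x_t$ and to all earlier vectors $v$. It exists because $N\ge2T+1$.

Answer at time $t$ according to $\phi_t$, the maximum of $4\|x\|-5$ and all cuts issued so far. Let $f$ be the last such function.

Every cut is affine, has slope at most $1+3\mu<1.1$, and is nonpositive at $0$. Hence each $\phi_t$ is admissible. If $\ell_t$ is the level after time $t$, the construction ensures

$$\phi_t(x_t)\ge Q(x_t)-d-\ell_t\qquad\text{whenever }\|x_t\|\le2.\tag{3}$$

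**Consistency.** Let $a$ be issued at time $t>s$. We claim that $a(x_s)\le\phi_s(x_s)-\gamma$.

- If $\|x_s\|>2$, this follows from $4\|x_s\|-5\ge1.1\|x_s\|+\gamma$.
- If $\|x_s\|\le2$ and $s$ precedes the phase of $t$, then $\ell_t\ge\ell_s+d+\gamma$. Apply (2) and (3).
- If $\|x_s\|\le2$ and $s$ is in the same phase, then $\langle e,x_t-x_s\rangle\ge0$. Thus $Q(x_s-x_t-\sigma e)\ge d$. Since $\ell_t\ge\ell_s+\gamma$, (2) and (3) again apply.

Consequently, $f=\phi_s$ within distance $\gamma/6\ge r$ of $x_s$. The simulated run is the true run on $f$.

**Counting cuts.** Each change of phase consumes more than one unit of turning, so there are at most $n^2$ phases.

Consider consecutive cuts in one phase, issued at times $s<t$. Let $v$ belong to the first. Put $y=x_t-x_s$ and $L=\sum_{i=s+1}^t\|u_i\|$, so that $\langle e,y\rangle\ge L/2$ and $\|y\|\le L$. The condition that triggered the second cut gives

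$$\langle v,y\rangle>\mu\sigma\langle e,y\rangle-\frac\mu2\|y\|^2\ge\frac{\mu L}2(\sigma-L).$$

If $L\le\sigma/2$, some $i\in(s,t]$ has $\langle v,e_i\rangle>\mu\sigma/4$. Since $\langle v,e_s\rangle=0$, the path turns by more than $\mu\sigma/4$ between times $s$ and $t$. This happens at most $4n^2/(\mu\sigma)=512n^6$ times.

If $L>\sigma/2$, then $\langle e,y\rangle>\sigma/4$. The quantity $\langle e,x_i\rangle$ increases throughout the phase and lies in $[-2,2]$ whenever a cut is issued. This case therefore happens at most $16n$ times per phase.

The number of cuts is at most $1+n^2(1+16n)+512n^6\le K$.

**The error.** Let $x^\circ=4\mu\sum v$, summed over all cuts. Then $\|x^\circ\|\le4\mu\sqrt K=1$, and so $f(x^\circ)\le\mu/2-4\mu$.

For $\|x_t\|\le2$, (3) gives $f(x_t)\ge-d-n^2d-K\gamma\ge-2\mu$. Otherwise $f(x_t)\ge3$. The error is therefore at least $\mu=2^{-10}GRn^{-3}$. □

## V. Optimal Learning with Predictable Updates

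We now build the matching algorithm. We describe its components, assemble them, and prove the convergence guarantee.

### A. Key Components

**Steering.** A *state* $(x,u)$ consists of the current model and the last update. The following lemma joins any two states.

**Lemma 1.** *Let $u,u'\neq0$ and $S=\|u\|+\|u'\|+\delta\|x-x'\|$. There is a $\delta$-predictable path from $(x,u)$ to $(x',u')$ with*
$$O\Big(\delta^{-1}\Big(1+\log\frac S{\min\{\|u\|,\|u'\|\}}\Big)\Big)$$
*steps.*

*Proof.* Let $m=\lceil20/\delta\rceil$, and let $b\ge2$ be an even constant chosen below. Plan the updates in four parts:

1) Grow $u$ geometrically, with ratio $1+\delta$ and a final partial step, to norm $S$.
2) Rotate it to the direction of $u'$ in $m$ equal steps.
3) Make $b$ full planar rotations of $m$ steps each.
4) Shrink it to $u'$, with ratio $1/(1+\delta)$ and a final partial step.

Part 3 has zero total displacement. The plan therefore misses $x'$ by a vector $y$ with $\|y\|\le CSm$, where $C$ does not depend on $b$.

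Add $y\min\{j,bm-j\}/(bm/2)^2$ to the $j$th update of part 3. These corrections sum to $y$ and vanish at both ends. For $b\ge4C$, their norms are at most $S/2$ and their consecutive differences are at most $S/m$. The relative change in part 3 is then at most $2(2\pi+1)/m\le\delta$. □

**Sweeping.** A *tangent* of a convex function $F$ at $x$ is the affine function $F(x)+\langle g,\cdot-x\rangle$, where $g$ is the subgradient received at $x$. The next lemma is proved in Sec. VI.

**Lemma 2.** *Fix $\theta\in(0,1/2]$. Let $F\ge0$ be convex and $1$-Lipschitz. Suppose $F\le\Delta$ on the segment $[-e,e]$, where $\|e\|=1$ and $0<\Delta\le4$. There is a $\delta$-predictable first-order run of $O(\Delta^{-2}+\delta^{-1}\Delta^{-2/3})$ iterations that returns a point $\hat x$ and weights $\beta_i\ge0$ with $\sum\beta_i\le1$, such that its tangents $L_i$ satisfy*

$$F(\hat x)\le\sum_i\beta_iL_i(y)+\theta\Delta\,(2+\|y\|^2)\qquad\text{for all }y.\tag{4}$$

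*The first state is known in advance. In the first and last states, the model has norm $O(1/\Delta)$ and the update has norm between $\Omega(\delta\Delta^2)$ and $O(\delta)$. Constants depend only on $\theta$.*

**Proximal steps.** Normalize $G=R=1$ and $x_0=0$, and define

$$\tilde f(x)=f(x)-f^*+\max\{\|x\|-1,0\}.$$

This function is convex, nonnegative and $2$-Lipschitz. It satisfies $\tilde f(x^*)=0$, $\tilde f(0)\le1$ and $\tilde f(x)\ge\|x\|-1$. The server can compute its subgradients without knowing $f^*$.

**Lemma 3.** *Suppose $\tilde f(a)\le\Delta$, $\tilde f(b)\le2\Delta$, $A=\|b-a\|\ge\Delta/2>0$ and $\|z-a\|\le8A$. Put $\gamma=64A^2/\Delta$. One run of Lemma 2, with $O\big((A/\Delta)^2+\delta^{-1}(A/\Delta)^{2/3}\big)$ iterations, yields points $\hat x,z^+$ satisfying*

$$\|\hat x-z^+\|\le2A,\qquad\tilde f(\hat x)\le2\Delta,\qquad\tilde f(\hat x)\le\frac\Delta{32}+\frac{\|z-x^*\|^2-\|z^+-x^*\|^2}{2\gamma}.\tag{5}$$

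*Proof.* Let $H(x)$ equal $\|x-z\|^2/(2\gamma)$ for $\|x-z\|\le\gamma$, and $\|x-z\|-\gamma/2$ otherwise. Then $H$ is convex, $1$-Lipschitz and at most the quadratic.

On $[a,b]$, the quadratic is at most $81A^2/(2\gamma)<\Delta$. Thus $F=\tilde f+H$ is nonnegative, $3$-Lipschitz and at most $3\Delta$ on $[a,b]$. Rescale this segment about its midpoint $o$, divide $F$ by $3A/2$, and apply Lemma 2 with level $2\Delta/A$ and $\theta=10^{-6}$.

Each tangent of $F$ splits into tangents of $\tilde f$ and $H$. Both functions are nonnegative, so $\sum\beta_iL_i\le\ell+H$ for an affine function $\ell\le\tilde f$ with known slope. Put $z^+=z-\gamma\nabla\ell$, and define $m$ by

$$\ell(y)+\frac{\|y-z\|^2}{2\gamma}=m+\frac{\|y-z^+\|^2}{2\gamma}.\tag{6}$$

Taking $y=o$ gives $\|o-z^+\|^2/(2\gamma)\le3\Delta-m$. Hence (4), evaluated at $z^+$, yields

$$0\le F(\hat x)\le m+3\theta\Delta\Big(2+\frac{4\|z^+-o\|^2}{A^2}\Big)\le m+6\theta\Delta+1536\,\theta\,(3\Delta-m).$$

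It follows first that $m\ge-\Delta$, and then that $F(\hat x)\le m+\Delta/32$. Since $m\le3\Delta$ and $\gamma\ge16\Delta$, we have $H(\hat x)<\gamma/2$. So $\hat x$ lies in the quadratic region of $H$, and

$$\tilde f(\hat x)+\frac{\|\hat x-z\|^2}{2\gamma}\le m+\frac\Delta{32}.$$

Combine this with $\ell\le\tilde f$ and (6) at $y=\hat x$, $y=a$ and $y=x^*$. These give the three claims in order. □

### B. The Algorithm

Algorithm 1 works in stages, each of which halves the error bound $\Delta$. The procedure Prox steers to the first state of the run in Lemma 3 and executes that run. After each call, the algorithm doubles the displacement of the proximal center from $a$. This amplifies any progress toward $x^*$ until it reveals a longer low-loss segment.

**Algorithm 1** Predictable Learning

```
a ← 0; take any first update of norm δ
for Δ = 1, 1/2, 1/4, ... while Δ > ε/2 do
    A ← Δ/2;  b ← any point at distance A from a
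  restart:
    z ← a;  J ← ⌈log₂(32/A²)⌉
    for j = 1, ..., J do
        (x̂_j, z⁺) ← Prox(a, b, z, Δ)
        if ‖z⁺ − a‖ > 4A then                    ▷ double the segment
            A ← 2A;  b ← the point of [a, x̂_j] at distance A from a
            go to restart
        z ← a + 2(z⁺ − a)
    a ← (Σ_j 2^(−j) x̂_j) / (Σ_j 2^(−j))          ▷ halve the error
steer to a, arriving with an update of norm δε/50
thereafter rotate the update by 2π/⌈20/δ⌉ in a fixed plane at every step
```

### C. Convergence Guarantee

**Theorem 2 (Optimal Convergence).** *Let $N\ge2$ and $\delta,\varepsilon\in(0,1]$. Given $G,R,\delta,\varepsilon$, Algorithm 1 is a deterministic, $\delta$-predictable first-order algorithm. For a universal constant $C$ and every admissible $f$,*

$$f(x_t)-f^*\le\varepsilon GR\qquad\text{for all }t\ge C\big(\varepsilon^{-2}+\delta^{-1}\varepsilon^{-2/3}\big).$$

In particular, take $\delta=\varepsilon^{4/3}$. The algorithm then reaches the target in $O(\varepsilon^{-2})$ iterations and, by (1), with turning $O(\varepsilon^{-2/3})$. Theorem 1 is therefore tight.

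*Proof.* **Correctness.** Suppose a stage starts with $\tilde f(a)\le\Delta$. Initially $\tilde f(b)\le2\Delta$ by Lipschitz continuity. At a doubling, (5) gives $\|\hat x_j-a\|>2A$ and $\tilde f(\hat x_j)\le2\Delta$. The new $b$ therefore exists and satisfies $\tilde f(b)\le2\Delta$. Every call meets the hypotheses of Lemma 3. Moreover, $\|a\|\le2$ and $\|b\|\le3$, so $A\le5$.

Consider the final $J$ calls of the stage, with centers $z_1=a,z_2,\dots,z_{J+1}$. Define

$$\Psi(z)=\|a-x^*\|^2-\|z-x^*\|^2\le9.$$

We have $\Psi(a+2(z^+-a))=2\Psi(z^+)-2\|z^+-a\|^2$. Since $\|z^+-a\|^2\le16A^2=\gamma\Delta/4$, (5) implies

$$\tfrac12\Psi(z_{j+1})-\Psi(z_j)\ge2\gamma\big(\tilde f(\hat x_j)-5\Delta/32\big).$$

Multiply by $2^{-j}$ and sum. The left side telescopes to at most $9\cdot2^{-J-1}$. By convexity, the new center satisfies

$$\tilde f(a)\le\frac{5\Delta}{32}+\frac{9\cdot2^{-J}\Delta}{128A^2}\le\frac\Delta2.$$

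After the last stage, $f(a)-f^*\le\varepsilon/2$. The final closed polygon has perimeter less than $\varepsilon/2$, so all its models have error at most $\varepsilon$.

**Cost.** The lengths $A$ double and never exceed $5$. The runs in one stage therefore take

$$\sum_A O\Big(\Big\lceil\log_2\frac{32}{A^2}\Big\rceil\Big)\Big((A/\Delta)^2+\delta^{-1}(A/\Delta)^{2/3}\Big)=O\big(\Delta^{-2}+\delta^{-1}\Delta^{-2/3}\big)$$

iterations. Summing over the stages gives the claimed order.

There are $O(\log^3(2/\varepsilon))$ transfers, including the first and last. Their endpoints have norm $O(1/\varepsilon)$, and their endpoint updates have norms between $\Omega(\delta\varepsilon^2)$ and $O(\delta)$. By Lemma 1, they take $O(\delta^{-1}\log^4(2/\varepsilon))=O(\delta^{-1}\varepsilon^{-2/3})$ iterations in total. □

**Corollary 1.** *Let $T\ge1$, $\delta\in(0,1]$ and $N\ge2T+1$. Among deterministic $\delta$-predictable first-order algorithms, the optimal worst-case value of $f(x_T)-f^*$ over admissible losses is*

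$$\Theta\Big(GR\big(T^{-1/2}+(1+\delta T)^{-3/2}\big)\Big).$$

*Proof.* Theorem 1 gives the second term of the lower bound. The first is classical [3]. To recover it, keep the function $4\|x\|-5$ from the proof of Theorem 1 and issue the cut $-\langle v_t,x\rangle-\frac t2(T+1)^{-3/2}$ at every time $t$, with $v_t$ orthogonal as before. Later cuts are inactive near earlier models. Comparison with $\sum_tv_t/\sqrt{T+1}$ shows that all errors are at least $GR/(16\sqrt{T+1})$.

For the upper bound, apply Theorem 2 with $\varepsilon=C'(T^{-1/2}+(\delta T)^{-3/2})$ for a large constant $C'$. If this exceeds $1$, constant updates of norm $R/T$ suffice. □

## VI. Analysis of the Sweeps

This section proves Lemma 2. Let $n\ge100$ be an integer and $M\ge n^4$ a multiple of $n^2$. Both are fixed later. Put

$$\lambda=1/n,\qquad P=n^2,\qquad\alpha=(1-\theta)/P,\qquad m_k=\theta+k\alpha.$$

Throughout, $C$ denotes constants that depend only on $\theta$.

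### A. Construction

**Averaging operators.** Curves are parametrized by $\tau\in\mathbb R$, or equivalently by $s=\tanh\lambda\tau\in(-1,1)$. Let $w=\cosh\lambda\tau$, $\tilde w=w+w'$ and $h=\exp(\tau)w$.

Let $Z$ be standard normal and let $U,U'$ be exponential with rate one, all independent. These variables only describe deterministic integrals. The variable $\xi=Z+U'-U$ is symmetric, with moment generating function $\kappa(b)=\exp(b^2/2)/(1-b^2)$ for $|b|<1$. Define

$$(\mathcal E\phi)(\tau)=\frac1{h(\tau)}\int_{-\infty}^\tau h'\phi=\frac{\mathbb E\,(\tilde w\phi)(\tau-U)}{w(\tau)},\qquad(\mathcal S\phi)(\tau)=\frac{\mathbb E\,(w\phi)(\tau+Z+U')}{\kappa(\lambda)\,\tilde w(\tau)}.$$

Both operators are positive and preserve constants. Their composition is

$$(\mathcal K\phi)(\tau):=(\mathcal E\mathcal S\phi)(\tau)=\frac{\mathbb E\,(w\phi)(\tau+\xi)}{\kappa(\lambda)\,w(\tau)}.$$

**Weights.** Write $W(\tau)=\exp(\lambda|\tau|)$. Let $\pi^P$ be the probability density proportional to $wW^{-21}$. Define probability densities $\pi^{k-1}$ and $\omega^k$ by

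$$\int\pi^{k-1}\phi=\int\pi^k\,\mathcal K\phi,\qquad\int\omega^k\phi=\int\pi^k\,\mathcal E\phi.$$

Explicitly, $\pi^{k-1}/w=\mathbb E(\pi^k/w)(\cdot+\xi)/\kappa(\lambda)$ and $\omega^k=\tilde w\,\mathbb E(\pi^k/w)(\cdot+U)$.

Since $|\tau+\xi|\ge|\tau|+\operatorname{sgn}(\tau)\xi$, we have $\mathbb EW^{-21}(\tau+\xi)\le\kappa(21\lambda)W^{-21}(\tau)$. Also $\kappa(21\lambda)^P\le C$. Therefore

$$\pi^k,\ \omega^k\le C\lambda W^{-20}.\tag{7}$$

**Grid.** Let $J=M-M/n^2$. Put $\tau_j=n\operatorname{artanh}(j/M)$ for $|j|\le J+1$, and $I_j=(\tau_{j-1},\tau_j]$. On these cells, $1-|s|\ge1/(2n^2)$ and $d\tau/ds=n/(1-s^2)$. Adjacent cells thus have comparable lengths, and

$$|I_j|\le Cn^{-3}W^2(\tau)\le C/n\qquad(\tau\in I_j).\tag{8}$$

We call $\bigcup_{|j|\le J}I_j$ the *window*. Outside it, $W\ge n$.

**Sweeps.** Start from $X^0=se$. For $k=1,\dots,P$, define

$$X^k=\mathcal EB^k,\qquad m_kB^k=m_{k-1}\,\mathcal SX^{k-1}+\alpha\zeta^k,\qquad\zeta^k=z^k+c^k.\tag{9}$$

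Sweep $k$ broadcasts $X^k(\tau_j)$ for $j=-J,\dots,J$ and receives subgradients $g_j^k$. Put $\omega_j^k=\int_{I_j}\omega^k$. Let $q^k=\omega_j^kg_j^k/|I_{j+1}|$ on $I_{j+1}$ for these $j$, and $q^k=0$ elsewhere. The learner $z^k$ and the damping term $c^k$ solve

$$(z^k)'=-nq^k,\qquad(c^k)'=-c^k-nq^k,\tag{10}$$

with $c^k(-\infty)=0$, $z^1(-\infty)=0$ and $z^{k+1}(-\infty)=z^k(+\infty)$.

The model $X^k(\tau_j)$ depends only on subgradients already received. Each sweep starts at $X^k(\tau_{-J})$ with last update $X^k(\tau_{-J})-X^k(\tau_{-J-1})$. This state is known before the sweep, and Lemma 1 connects consecutive sweeps. The output is $\hat x=\int\pi^PX^P$, with weights $\alpha\omega_j^k$.

### B. Preliminary Estimates

Equations (7), (8) and (10) give

$$\|nq^k\|+\|c^k\|+\|(\zeta^k)'\|\le CW^{-20},\qquad\|\zeta^k\|\le Cn^3,\qquad(\zeta^k)'=2(c^k)'+c^k.\tag{11}$$

Put $p_\pm=(1\pm s)/2=\exp(\pm\lambda\tau)/(2w)$. Define the averaging operators

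$$E_\pm\phi=(1\pm\lambda)\,\mathbb E[\exp(\mp\lambda U)\phi(\cdot-U)],\qquad K_\pm\phi=\mathbb E[\exp(\pm\lambda\xi)\phi(\cdot+\xi)]/\kappa(\lambda).$$

Substitution shows that $\mathcal E\phi=p_+E_+\phi+p_-E_-\phi$ and $\mathcal K(p_\pm\phi)=p_\pm K_\pm\phi$. Unrolling (9), we obtain

$$m_kX^k=p_+Y_++p_-Y_-,\qquad Y_\pm=\pm\theta e+\alpha\sum_{i=0}^{k-1}K_\pm^iE_\pm\zeta^{k-i}.\tag{12}$$

By dominated convergence, $Y_+-Y_-\to2\theta e$ as $\tau\to-\infty$.

Exponential tilting turns $Z$ into a normal variable with mean $\pm\lambda$ and variance one. For $1\le i\le P$, the operator $K_\pm^iE_\pm$ is therefore convolution with $\varphi_i*\nu$. Here $\varphi_i$ is the centered normal density of variance $i$, and $\nu$ is a probability measure depending on $i$ and the sign.

At $\pm4\lambda$, the moment generating function of $\nu$ is a product of $i$ factors $1+O(\lambda^2)$ and one bounded factor. Since $i\lambda^2\le1$,

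$$\int W^4\,d\nu\le C,\qquad\int W^4\varphi_i\le C.\tag{13}$$

The kernel of $E_\pm$ satisfies the same bound. Thus (11) gives $\|Y_\pm'\|\le CW^{-4}$, and integration gives $\|Y_+-Y_-\|\le Cn$. Since $|p_\pm'|\le\lambda$, each $X^k$ has derivative at most $C$ and diameter at most $Cn$.

The weight $w(\tau+Z+U')/(\kappa(\lambda)\tilde w(\tau))$ has mean one, and its logarithmic derivative is at most $2\lambda$ in absolute value. Hence $\|(\mathcal S\phi)'\|\le\sup\|\phi'\|+2\lambda\operatorname{diam}\phi$. We conclude that

$$\|(B^k)'\|\le C.\tag{14}$$

### C. Learning Accuracy

Fix a sweep and temporarily omit $k$. For $\tau\in I_j$ in the window, let $L_\tau=L_j$ be the tangent at $X(\tau_j)$. Outside the window, let $L_\tau=F$. Put $\psi(\tau)=L_\tau(B(\tau))$. We claim that

$$F(X(\tau))\le(\mathcal E\psi)(\tau)+Cn^{-6}W^4(\tau).\tag{15}$$

To prove this, let $\rho(\tau)=h(\tau)F(X(\tau))-\int_{-\infty}^\tau h'\psi$. Jensen's inequality gives $\rho\le0$ to the left of the window. Since $(hX)'=h'B$,

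$$h(\tau_j)X(\tau_j)=h(\tau_{j-1})X(\tau_{j-1})+\int_{I_j}h'B.$$

This expresses $X(\tau_j)$ as a convex combination. Applying $L_j\le F$, which is exact at $X(\tau_j)$, gives $\rho(\tau_j)\le\rho(\tau_{j-1})$. Jensen's inequality then gives $\rho\le0$ to the right of the window as well.

Inside a cell, regard $hX$ and $\int h'\psi$ as functions of $h$. Their derivatives are $B$ and $\psi$. Each function differs from its affine interpolant by at most

$$\big(h(\tau_j)-h(\tau_{j-1})\big)\operatorname{diam}B(I_j)\le Ch(\tau)|I_j|^2,$$

by (14). The map $(x,h)\mapsto hF(x/h)$ is convex and is $1$-Lipschitz in $x$. Hence $\rho(\tau)\le Ch(\tau)|I_j|^2$, and (8) proves (15).

Convexity and (9) give $m_k\psi\le m_{k-1}\mathcal S(F\circ X^{k-1})+\alpha L_\tau(\zeta^k)$. Integrating (15) against $\pi^k$ yields

$$m_k\int\pi^kF(X^k)\le m_{k-1}\int\pi^{k-1}F(X^{k-1})+\alpha\int\omega^kL_\tau(\zeta^k)+Cn^{-6}.\tag{16}$$

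By (7) and (11), the part of the last integral outside the window is at most $Cn^{-17}$. By (8) and (11), $\zeta^k$ varies by at most $Cn^{-3}$ on $I_j\cup I_{j+1}$. So, for every $y$,

$$\int_{I_j}\omega^kL_j^k(\zeta^k)\le\omega_j^kL_j^k(y)+\int_{I_{j+1}}\langle q^k,\zeta^k-y\rangle+C\omega_j^kn^{-3}.$$

From (10), and because $c^k$ vanishes at both ends,

$$\sum_k\int\langle q^k,z^k-y\rangle\le\frac{\|y\|^2}{2n},\qquad\int\langle q^k,c^k\rangle=-\frac1n\int\|c^k\|^2.$$

Now sum (16), using $m_0=\theta$, $m_P=1$ and Jensen's inequality for $\hat x$. For a constant $C_1\ge1$,

$$F(\hat x)+\frac{1-\theta}{n^3}\sum_k\int\|c^k\|^2\le\sum_{k,j}\alpha\omega_j^kL_j^k(y)+\theta\Delta+\frac{C_1+\|y\|^2}{n^3}.\tag{17}$$

Choose $n=\lceil(C_1/(\theta\Delta))^{1/3}\rceil$. Then (17) implies (4). We may assume that $n$ exceeds any required constant. Indeed, multiplying $F$ and $\Delta$ by a small constant depending on $\theta$ preserves both the hypotheses and (4).

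Finally, take $y=0$ in (17). Since $F\ge0$, $L_j^k(0)\le\Delta$ and $n^3\Delta\le8C_1/\theta$, we get the energy bound

$$\sum_k\int\|c^k\|^2\le C.\tag{18}$$

### D. Predictability

Let $\bar c^k=W^4\|c^k\|$. By (11), $(\bar c^k)^{5/2}\le C\|c^k\|^2$. Thus (18) gives

$$\sum_k\|\bar c^k\|_{L^{5/2}}^{5/2}\le C.\tag{19}$$

For $i\ge1$ and $r\in\{1,2\}$, the identity in (11) yields

$$(K_\pm^iE_\pm\zeta^{k-i})^{(r)}=\nu*\big(2\varphi_i^{(r)}+\varphi_i^{(r-1)}\big)*c^{k-i}.$$

Gaussian scaling and $\lambda\sqrt i\le1$ give $\|W^4\varphi_i^{(l)}\|_{L^{5/3}}\le Ci^{-l/2-1/5}$ for $l\le2$. Use Hölder's inequality, (13), and $W(\tau+\tau')\le W(\tau)W(\tau')$ to obtain

$$W^4\big\|(K_\pm^iE_\pm\zeta^{k-i})^{(r)}\big\|\le C\,i^{-(r-1)/2-1/5}\,\|\bar c^{k-i}\|_{L^{5/2}}.$$

We sum over $i$ using Hölder's inequality and (19). For $r=1$, the resulting factor is $(\sum_{i\le P}i^{-1/3})^{3/5}\le Cn^{4/5}$. For $r=2$, it is $(\sum_ii^{-7/6})^{3/5}\le C$.

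For $i=0$, both $(E_\pm\zeta)'=E_\pm\zeta'$ and $(E_\pm\zeta)''=(1\pm\lambda)(\zeta'-E_\pm\zeta')$ are $O(W^{-4})$. Since $\alpha\le n^{-2}$, we conclude that

$$\|Y_\pm'\|\le Cn^{-6/5}W^{-4},\qquad\|Y_\pm''\|\le Cn^{-2}W^{-4}.$$

Here the first derivatives are Lipschitz, and the second derivatives exist almost everywhere. Integrating the first bound gives $\|Y_+-Y_--2\theta e\|\le Cn^{-1/5}$.

We now change variables to $s$. We have $d\tau/ds\le nW^2$ and $|d^2\tau/ds^2|\le2nW^4$. Hence $\|\partial_sY_\pm\|\le Cn^{-1/5}$ and $\|\partial_s^2Y_\pm\|\le C$. By (12),

$$\|m_k\,\partial_sX^k-\theta e\|\le Cn^{-1/5},\qquad\|\partial_s^2X^k\|\le C.\tag{20}$$

The broadcast models are spaced $1/M$ apart in $s$. For large $n$, their updates therefore have norms between $\theta/(2M)$ and $C/M$. Consecutive updates differ by at most $C/M^2$, so $\Delta\mathrm{Update}\le C_2/M$ for a constant $C_2\ge1$.

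Let $M$ be the least multiple of $n^2$ that is at least $\max\{n^4,C_2/\delta\}$. Every sweep is then $\delta$-predictable.

### E. Number of Iterations

It remains to bound the transfers between sweeps. By (10), $\int(z^k)'=\int c^k$. Hölder's inequality and (19) give

$$\|z^k(-\infty)\|\le\sum_l\int\|c^l\|\le C\Big(P\int W^{-20/3}\Big)^{3/5}\le Cn^{9/5}.$$

By (12), $m_kX^k(-\infty)=-\theta e+\alpha\sum_{l\le k}z^l(-\infty)$. It follows that $\|X^k(-\infty)\|\le Cn^{9/5}$ and

$$\|X^{k+1}(-\infty)-X^k(-\infty)\|\le C\alpha n^{9/5}\le C.$$

Each curve has length at most $C$ by (20). Consecutive sweeps are therefore within constant distance of each other. Lemma 1 joins them in $O(\delta^{-1}(1+\log(1+\delta M)))=O(M)$ iterations.

The total is

$$O(PM)=O(n^6+n^2/\delta)=O\big(\Delta^{-2}+\delta^{-1}\Delta^{-2/3}\big).$$

Models on the sweeps have norm $O(n^{9/5})=O(1/\Delta)$. Their updates have norm $\Theta(1/M)$, which lies between $\Omega(\delta\Delta^2)$ and $O(\delta)$. This proves Lemma 2. □

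## VII. Conclusion

We have determined what CMFL's predictability assumption costs for deterministic first-order learning of Lipschitz convex losses in high dimension. Limiting the relative change of the global update to $\delta$ gives iteration complexity $\Theta(\varepsilon^{-2}+\delta^{-1}\varepsilon^{-2/3})$. The second term arises because total turning of order $\varepsilon^{-2/3}$ is both necessary and sufficient.

Our adversary adapts to the model's direction of travel, so the optimal rate for randomized algorithms remains open. We have also not determined the optimal rate for smooth losses or for the time-averaged error.
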